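# A short proof of the iteration complexity of distributed top-$k$ selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network can identify the $k$ largest of their scores by minimizing a smoothed pinball loss with the EXTRA algorithm. Zhang and Vasconcelos bounded the number of iterations this takes, using a general convergence result for EXTRA. We give a short proof of their theorem that imports no convergence result and keeps the same algorithm, step sizes and constants. The key step uses the order of the real line: the objective is evaluated at the point in the range of the agents' estimates that is nearest to the minimizer. The rest is one slope count and one telescoping sum. The proof bounds the error of every agent at every iteration. It also allows a wider smoothing window, which lowers the explicit dependence on the number of agents from quadratic to linear.

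## I. Introduction

Networks of sensors, robots or learning clients often hold more data than they can afford to transmit. One remedy is to score the data and send only the $k$ items with the highest scores. Without a coordinator, the agents must then agree on a threshold using only messages between neighbors.

Zhang and Vasconcelos [1] compute this threshold as a sample quantile. They smooth the pinball loss and minimize it with EXTRA [2]. Their main result [1, Theorem 2] gives an explicit number of iterations after which every agent can decide whether to transmit. This paper gives a simpler proof of that result.

### A. Motivation

The proof in [1] has three stages. First, it quotes a lemma of Li and Lin [3, Section 2.2.1], which bounds the disagreement between agents and the objective error at their average. Second, it transfers the objective error from the average to each agent through a Lipschitz constant. Third, it converts objective error into distance from the quantile, using two lemmas, a corollary and a theorem.

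Most of the work lies in the quoted lemma. The analysis in [3] treats vector variables through a saddle-point problem, a matrix square root and an optimal Lagrange multiplier. A threshold is a single real number, and this permits a more direct argument.

### B. Contributions

1. We prove [1, Theorem 2] from the basic inequalities for smooth convex functions. The proof has no saddle-point problem or matrix square root, and it never estimates the objective at the network average. Monotonicity of the local derivatives locates one point in the range of the estimates. The same inequality shows that this range is short.

2. The conclusion is slightly stronger than in [1]. Our error bound does not involve the Lipschitz constant of the objective. It holds from the first iteration, whereas the lemma of Li and Lin requires a minimum number of iterations that depends on the graph.

3. For two standard smoothings, the same proof applies with a smoothing parameter that does not shrink with the number of agents. This improves the order of complexity.

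### C. Related Work

The description of quantiles as minimizers of the pinball loss is classical [4]. Distributed quantile estimation is studied in [5], [6], and the smoothings used in [1] come from [7], [8]. More recent work treats the pinball loss with other algorithms, including asynchronous gossip [9] and stochastic ADMM [10]. We know of no other proof of [1, Theorem 2].

Two of our three ingredients are adapted from earlier work. Lemma 1 condenses the slope computation and the approximation argument of [1, Section IV]. Lemma 2 is a version for EXTRA of a penalty estimate of Malitsky [11, Theorem 1(i)], which is the closest earlier work in method. He eliminates the dual variable of the primal-dual hybrid gradient method and shows that the running average nearly minimizes a quadratically penalized objective. That idea is his. We apply it to running sums, which already appear in [2], so that the energy has constant coefficients and telescopes at once.

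The third ingredient is the choice of evaluation point in Theorem 1. It shows that, on the real line, the objective error at that point is at most the Bregman gap used as a merit function by Xu, Tian, Sun and Scutari [12]. The usual passage from local estimates to a common point uses global Lipschitz or smoothness bounds on the local functions; see, for example, [10, Proposition 2]. Our step needs only convexity. We have not seen it used for this purpose.

### D. Paper Organization

Section II fixes the setting, and Section III states the two lemmas. Section IV proves the theorem and derives the improved order of complexity. Section V concludes. The lemmas are proved in Appendix A.

## II. Problem Setup

There are $n\ge2$ agents on a connected undirected graph. Agent $i$ holds a score $s_i\in\mathbb R$, and the scores are not all equal. Fix $k\in\{1,\dots,n\}$.

**Definition 1 (The $k$-th largest score).** Sort the scores as $\theta_1\ge\dots\ge\theta_n$. Let $\overline m\ge1$ count the indices $j\le k$ with $\theta_j=\theta_k$, and let $\underline m\ge0$ count the indices $j>k$ with $\theta_j=\theta_k$. Set
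$$g_m=\min\{\overline m-\tfrac12,\ \underline m+\tfrac12\}.$$

**Definition 2 (Optimal solution interval).** Let $\Delta=\min\{|s_i-\theta_k| : s_i\ne\theta_k\}$ and
$$\mathcal I(\theta_k)=\big(\theta_k-\tfrac\Delta2,\ \theta_k+\tfrac\Delta2\big).$$

If $w\in\mathcal I(\theta_k)$, then $s_i\ge\theta_k$ holds exactly when $s_i>w-\Delta/2$. The goal is therefore to bring every agent's estimate into $\mathcal I(\theta_k)$.

### A. Background on Smoothed Quantile Estimation

Let $p=(n-k+\frac12)/n$. The local pinball losses and their sum are
$$f_i(x)=\max\{p(s_i-x),\ (1-p)(x-s_i)\},\qquad f=\sum_{i=1}^n f_i .$$
Agent $i$ replaces $f_i$ by a smooth approximation $\tilde f_i^h$ with parameter $h$. We write $\tilde f_h=\sum_i\tilde f_i^h$.

**Assumption 1.**

(a) Each $\tilde f_i^h$ is convex and has an $\ell$-Lipschitz derivative, where $\ell=M_h/n>0$.

(b) The sum $\tilde f_h$ is $L_h$-Lipschitz, and $|f-\tilde f_h|\le U_h$ on $\mathbb R$.

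Since $f(x)\to\infty$ as $|x|\to\infty$, the same holds for $\tilde f_h$. Let $\theta_k^h$ be any minimizer of $\tilde f_h$.

### B. Quantile Estimation via EXTRA

The weight matrix $W$ is symmetric, with $W\mathbf 1=\mathbf 1$ and $-I\preceq W\preceq I$. Its second largest singular value satisfies $\sigma_2<1$. The step sizes of [1] are
$$\beta=\frac{\ell}{\sqrt{1-\sigma_2}},\qquad \alpha=\frac1{2(\ell+\beta)} .$$
Put $A=\frac\beta2(I-W)$ and $F(w)=\sum_i\tilde f_i^h(w_i)$ for $w\in\mathbb R^n$. In vector form, Algorithm 1 of [1] is
$$w^{t+1}=w^t-\alpha\big(\nabla F(w^t)+v^t+Aw^t\big),\qquad v^{t+1}=v^t+Aw^{t+1}, \tag{1}$$
started from $w^0\in\mathbb R^n$ and $v^0=0$. The agents' estimates are the entries of the running average $\bar w^T=\frac1T\sum_{t=1}^Tw^t$.

Let $R_1$ and $R_2$ be constants such that, for all $i$,
$$|w_i^0-\theta_k^h|^2\le R_1,\qquad |\nabla\tilde f_i^h(\theta_k^h)|^2\le R_2. \tag{2}$$

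**Remark 1.** The conditions on $W$ and the bounds (2) are those of [3], which [1] inherits with the value $R_2=\max\{p^2,(1-p)^2\}$. This value satisfies (2) whenever each $\tilde f_i^h-f_i$ is bounded, as it is for both families of smoothings in [1]. Indeed, $\tilde f_i^h$ lies above its tangents, and a line with slope outside $[-p,1-p]$ exceeds $f_i$ by arbitrarily large amounts. The gradient bound and the standard initialization $v^0=0$ are implicit in [1]. Appendix B shows that neither can simply be dropped.

## III. Analysis

We need one fact about the objective and one about the iterates.

### A. Growth of the Smoothed Objective Function

The first lemma says that a point with small smoothed error is close to $\theta_k$.

**Lemma 1.** *Suppose Assumption 1 holds with $U_h\le g_m\Delta/8$. Then $L_h\ge g_m$, and*
$$\tilde f_h(x)-\tilde f_h(\theta_k^h)\ \ge\ g_m\Big(|x-\theta_k|-\frac\Delta4\Big),\qquad x\in\mathbb R. \tag{3}$$

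*Proof:* See Appendix A-A. ∎

### B. A Penalty Bound for the Running Average

For an integer $T\ge1$, write $\tau=T\sqrt{1-\sigma_2}$. Let $e$ be the orthogonal projection of $\bar w^T$ onto $\mathbf 1^\perp$. Its Euclidean norm measures the disagreement between the agents.

**Lemma 2.** *Suppose Assumption 1(a) holds. Then, for every $T\ge1$,*
$$F(\bar w^T)-\tilde f_h(\theta_k^h)+\frac{\ell\tau}{4}\|e\|^2\ \le\ \frac{2R_1M_h}{\tau}. \tag{4}$$

*Proof:* See Appendix A-B. ∎

## IV. Complexity of Distributed Top-$k$ Selection

Define
$$C_1=R_1M_h+\frac{R_2n^2}{M_h},\qquad C_2=\sqrt n\Big(\sqrt{R_1}+\sqrt{R_2}\,\frac n{M_h}\Big).$$
The second assertion below is [1, Theorem 2].

**Theorem 1 (Complexity of distributed top-$k$ selection).** *Suppose Assumption 1 holds with $U_h\le g_m\Delta/8$. Then, for every $T\ge1$ and every agent $i$,*
$$|\bar w_i^T-\theta_k|\ \le\ \frac\Delta4+\frac1{T\sqrt{1-\sigma_2}}\Big(\frac{2C_1}{g_m}+6C_2\Big). \tag{5}$$
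*In particular, $\bar w_i^T\in\mathcal I(\theta_k)$ for all $i$ whenever*
$$T\ \ge\ \frac{\max\{272\,C_1,\ 32\,L_hC_2\}}{g_m\Delta\sqrt{1-\sigma_2}}. \tag{6}$$

*Proof:* Write $\bar w=\bar w^T$ and $J=[\min_j\bar w_j,\ \max_j\bar w_j]$. Let $c$ be the point of $J$ nearest to $\theta_k^h$. Put $b_j=\nabla\tilde f_j^h(\theta_k^h)$, so that $\sum_jb_j=0$ and $\|b\|^2\le nR_2$.

For every $j$, the point $c$ lies in the closed interval between $\theta_k^h$ and $\bar w_j$. Since $\tilde f_j^h$ is convex and its derivative is nondecreasing,
$$\tilde f_j^h(\bar w_j)-\tilde f_j^h(c)\ \ge\ \nabla\tilde f_j^h(c)\,(\bar w_j-c)\ \ge\ b_j(\bar w_j-c).$$
Summing over $j$, and then using $b\perp\mathbf 1$ and Young's inequality, we get
$$F(\bar w)-\tilde f_h(c)\ \ge\ \langle b,e\rangle\ \ge\ -\frac{\ell\tau}8\|e\|^2-\frac{2nR_2}{\ell\tau}.$$
Substituting this into (4) gives
$$\big[\tilde f_h(c)-\tilde f_h(\theta_k^h)\big]+\frac{\ell\tau}8\|e\|^2\ \le\ \frac{2C_1}\tau. \tag{7}$$

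Both terms on the left are nonnegative, so each is at most $2C_1/\tau$. For the first term we apply (3). For the second we use $C_1/\ell=n(R_1+R_2n^2/M_h^2)\le C_2^2$. This yields
$$|c-\theta_k|\le\frac\Delta4+\frac{2C_1}{g_m\tau},\qquad \|e\|\le\frac{4C_2}\tau .$$
The length of $J$ is a difference of two entries of $e$, so it is at most $\sqrt2\,\|e\|\le6C_2/\tau$. Since $c$ and $\bar w_i$ both lie in $J$, (5) follows.

Finally, if (6) holds, then $L_h\ge g_m$ shows that the right side of (5) is at most
$$\Big(\frac14+\frac1{136}+\frac3{16}\Big)\Delta<\frac\Delta2. \qquad ∎$$

### A. Order of Complexity with a Wider Smoothing Window

The proof of (5) uses Assumption 1(b) and the bound on $U_h$ only through (3). For concrete smoothings, (3) can be checked directly with a much larger $h$.

Under Nesterov's smoothing, $\nabla\tilde f_i^h(x)$ is the projection of $(x-s_i)/h$ onto $[-p,1-p]$. Under convolution with the uniform kernel on $[-h,h]$, it is the projection of $(x-s_i)/(2h)+\frac12-p$ onto the same interval. In both cases we may take $M_h=n/h$ and $R_2=1$.

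**Corollary 1.** *Use either of these smoothings with $h=\Delta/4$ and $M_h=n/h$. Let $r=1+4\sqrt{R_1}/\Delta$. Then $\bar w_i^T\in\mathcal I(\theta_k)$ for all $i$ whenever*
$$T>\frac1{\sqrt{1-\sigma_2}}\Big(\frac{2nr^2}{g_m}+6\sqrt n\,r\Big).$$

*Proof:* The derivative $\nabla\tilde f_i^h(x)$ always lies in $[-p,1-p]$. It equals $1-p$ for $x\ge s_i+h$ and $-p$ for $x\le s_i-h$. Hence
$$\begin{aligned}
\nabla\tilde f_h(x)&\ge\#\{i:s_i\le\theta_k\}-np=\overline m-\tfrac12\ge g_m &&\text{for }x\ge\theta_k+h,\\
\nabla\tilde f_h(x)&\le\#\{i:s_i<\theta_k\}-np=-\underline m-\tfrac12\le-g_m &&\text{for }x\le\theta_k-h.
\end{aligned}$$
Integrating from $\theta_k\pm h$ proves (3) for $|x-\theta_k|\ge h$, and (3) is trivial for the other $x$. Thus (5) holds. Substituting $C_1\le n\Delta r^2/4$ and $C_2=\sqrt n\,\Delta r/4$ makes its right side smaller than $\Delta/2$. ∎

Suppose that the $k$-th score is not tied, so $g_m=\frac12$, and that $R_1$ and $\Delta$ are fixed. The condition $U_h\le g_m\Delta/8$ then leads in [1, Section VI-A] to $h$ of order $1/n$ and to $\mathcal O(n^2/\sqrt{1-\sigma_2})$ iterations. Corollary 1 gives $\mathcal O(n/\sqrt{1-\sigma_2})$.

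## V. Conclusion and Future Work

The complexity theorem of Zhang and Vasconcelos follows from inequality (7) and the linear growth of the pinball loss. Inequality (7) says that the agents' estimates span a short interval containing a nearly optimal point. Like the original theorem, our result concerns running averages over a fixed, noiseless network. It would be useful to have an equally short argument for the last iterate or for noisy links.

## Appendix A. Proof of Lemmas

### A. Proof of Lemma 1

Away from the scores, $f'(x)=\#\{i:s_i<x\}-(n-k+\frac12)$. The count is at least $n-k+\overline m$ for $x>\theta_k$, and at most $n-k-\underline m$ for $x<\theta_k$. Integrating gives $f(x)-f(\theta_k)\ge g_m|x-\theta_k|$. Therefore
$$\tilde f_h(x)-\tilde f_h(\theta_k^h)\ \ge\ \tilde f_h(x)-\tilde f_h(\theta_k)\ \ge\ g_m|x-\theta_k|-2U_h,$$
which implies (3). Dividing by $x$ and letting $x\to\infty$ gives $L_h\ge g_m$. ∎

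### B. Proof of Lemma 2

Let $x^t=w^t-\theta_k^h\mathbf 1$ and $y^t=x^1+\dots+x^t$, with $y^0=0$. Put $P=\alpha^{-1}I-A$. Since $0\preceq A\preceq\beta I$ and $\ell\le\beta$, we have $\ell I\preceq P\preceq4\beta I$. Since $A\mathbf 1=0$, the recursion (1) gives $v^t=Ay^t$ and
$$\nabla F(w^t)=P(x^t-x^{t+1})-Ay^{t+1}.$$

Write $\|z\|_Q^2=\langle Qz,z\rangle$, and define the energy $E_t=\frac12\|x^t\|_P^2+\frac12\|y^t\|_A^2$. Taking the inner product of the last equation with $x^{t+1}=y^{t+1}-y^t$ gives the identity
$$\langle\nabla F(w^t),x^{t+1}\rangle=E_t-E_{t+1}-\tfrac12\|x^{t+1}-x^t\|_P^2-\tfrac12\|x^{t+1}\|_A^2. \tag{8}$$
Smoothness and convexity of $F$ give, respectively,
$$\begin{aligned}
F(w^{t+1})-F(w^t)&\le\langle\nabla F(w^t),x^{t+1}-x^t\rangle+\tfrac\ell2\|x^{t+1}-x^t\|^2,\\
F(w^t)-\tilde f_h(\theta_k^h)&\le\langle\nabla F(w^t),x^t\rangle .
\end{aligned}$$
Adding these and using (8) with $P\succeq\ell I$, we obtain
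$$F(w^{t+1})-\tilde f_h(\theta_k^h)\le E_t-E_{t+1}.$$
Average over $t=0,\dots,T-1$ and apply Jensen's inequality:
$$F(\bar w^T)-\tilde f_h(\theta_k^h)+\frac{E_T}T\le\frac{E_0}T .$$

It remains to estimate the two energies. The vector $y^T$ differs from $Te$ by a multiple of $\mathbf 1$, and the eigenvalues of $A$ on $\mathbf 1^\perp$ are at least $\beta(1-\sigma_2)/2$. Together with (2), this gives
$$\frac{E_T}T\ge\frac T2\|e\|_A^2\ge\frac{\ell\tau}4\|e\|^2,\qquad \frac{E_0}T\le\frac{2\beta nR_1}T=\frac{2R_1M_h}\tau .$$
This proves (4). ∎

## Appendix B. On the Conventions in Remark 1

This appendix is not used in the proofs above. It shows that (6), with $R_2=\max\{p^2,(1-p)^2\}$, cannot suffice if $v^0$ or the local gradients are unrestricted.

Fix a nonzero $u\perp\mathbf 1$ and let $\lambda\in\mathbb R$. Either start from $v^0=\lambda u$, or keep $v^0=0$ and add $\lambda u_ix$ to each $\tilde f_i^h(x)$. Neither change affects Assumption 1 or the right side of (6). In both cases the iterates satisfy, with the original $F$,
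$$\lambda u=\alpha^{-1}(w^t-w^{t+1})-\nabla F(w^t)-tA\bar w^t-Aw^t .$$
Fix $t\ge2$ such that $T=t-1$ satisfies (6). Suppose that all entries of $\bar w^{t-1}$, $\bar w^t$ and $\bar w^{t+1}$ lay in $\mathcal I(\theta_k)$ for every $\lambda$. Then $w^t=t\bar w^t-(t-1)\bar w^{t-1}$ would be bounded in $\lambda$, and so would $w^{t+1}$. The right side above would stay bounded as $\lambda\to\infty$, a contradiction.
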